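# A sharp threshold for high-dimensional multiplicative models with two-way fixed effects

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study multiplicative regression with unrestricted row and column effects whose number is proportional to the sample size. The errors are independent and arbitrarily heteroscedastic. They satisfy only the least product relative error (LPRE) condition $E\varepsilon=E\varepsilon^{-1}$ and a bound $|\log\varepsilon|\le M$. On random layouts with $d$ observations per row and per column, we prove a sharp transition at $M=(1+o(1))\log d$ for large $d$. Below it the slope can be estimated consistently, and above it no estimator is uniformly consistent. We also introduce a convex loss, the logarithm of a Perron root, that eliminates all the effects exactly. When $M$ is at most a small multiple of $\log d$, its minimizer is root-$n$ consistent. Under deterministic design conditions, its $L_0$- and $L_1$-regularized versions attain the rate $\sqrt{q\log p/n}$ for a $q$-sparse slope.

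**KEYWORDS** Multiplicative models; least product relative error; incidental parameters; non-backtracking matrix; phase transition

## 1. Introduction

Positive responses often carry unknown scale factors. A wage depends on the worker and on the firm, and a stock price depends on the company and on the date. Suppose that observation $e$ belongs to row $i(e)$ and column $j(e)$ of a two-way layout, and that

$$y_e=\exp\big(\alpha_{i(e)}+\gamma_{j(e)}+X_e^\top\beta^*\big)\,\varepsilon_e,\qquad e=1,\dots,n.\tag{1}$$

Here $\beta^*\in\mathbb R^p$ has $q$ non-zero elements, the effects $\alpha,\gamma$ are unrestricted, and the layout and covariates are treated as fixed. We assume that the errors are independent and that

$$E\varepsilon_e=E\varepsilon_e^{-1},\qquad |\log\varepsilon_e|\le M.\tag{2}$$

Their laws may otherwise depend on the design and the effects in any way. In particular, $E\log\varepsilon_e$ may be correlated with $X_e$, so least squares on $\log y_e$ can be inconsistent.

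The moment condition in (2) underlies the LPRE loss $\sum_e(y_e/\hat y_e+\hat y_e/y_e-2)$ of K. Chen et al. (2016). Much subsequent work asks how many parameters this approach can handle. Hao et al. (2016) allowed a diverging number, and Y. Chen et al. (2024) used non-convex penalties in high dimensions. Ming et al. (2025), our starting point, studied $L_0$ regularization and emphasized that relative errors need no common unit of measurement. Model (1) makes those units unknown parameters. When every row and column has $d$ observations, there are $2n/d$ of them and none can be estimated consistently. This is the incidental parameter problem of Neyman and Scott (1948).

Several versions of the problem have been solved. In the linear model of Abowd et al. (1999), projection removes the effects. Wooldridge (1997) removed one-way multiplicative effects by quasi-differencing. For two-way effects, Fernández-Val and Weidner (2016) let rows and columns grow, and Jochmans (2017) used complete $2\times2$ subtables. Graham (2017), Bonhomme and Dano (2023), Dano et al. (2025) and Resende et al. (2025) treated sparse networks through parametric conditional likelihoods or functional differencing.

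However, (2) specifies no likelihood, and a typical layout with bounded $d$ has only $O_P(1)$ complete $2\times2$ subtables. Almost all the information lies on cycles of length at least of order $\log n$, along which the variance of a product of errors grows exponentially. To our knowledge, it was not known whether $\beta^*$ can then be estimated at all.

Our contributions are the following.

(i) We find the threshold. On random layouts with large fixed $d$, uniformly consistent estimation is possible if $M\le(1-\eta)\log d$ and impossible if $M\ge(1+\eta)\log d$. Under the condition $E\log\varepsilon_e=0$ there is no such transition, because least squares then works at every noise level.

(ii) We propose a convex spectral LPRE loss. On well-connected layouts, including layouts with bounded $d$, it gives the usual sparse regression rate. This result also covers the mean restriction $E\varepsilon_e=1$ of Santos Silva and Tenreyro (2006) when $\log y_e$ is bounded.

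(iii) We prove a lower bound for general layouts in terms of their cycle counts.

Non-backtracking matrices are standard in community detection (Krzakala et al., 2013). Stephan and Massoulié (2022) related their leading eigenvalues on weighted random graphs to those of the mean matrix. In our setting the error laws are chosen after the graph, and this freedom drives the lower bound.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

Let $\mathbb X$ be the $n\times p$ covariate matrix and let $\rho(\cdot)$ denote spectral radius. Suppose that every row and column has at least $d\ge2$ observations. Let $A_r$ be the $n\times n$ transition matrix that moves from an observation to a uniformly chosen *different* observation in the same row. Define $A_c$ in the same way for columns. Both matrices are symmetric and doubly stochastic. For $z=(z^+,z^-)\in\mathbb R^{2n}$, put

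$$B(z)=\operatorname{diag}(e^{z^+})\,A_r\operatorname{diag}(e^{z^-})\,A_c,\qquad \Phi(z)=\log\rho(B(z)).$$

The *spectral LPRE loss* is

$$F(\beta)=\Phi(\log y-\mathbb X\beta,\ \mathbb X\beta-\log y).\tag{3}$$

To see its meaning, multiply the responses along a closed walk with alternating exponents $\pm1$. The effects cancel. If no observation is repeated, the resulting error again satisfies $E\varepsilon=E\varepsilon^{-1}$. Up to constants, $\operatorname{tr}B^\ell$ is a weighted LPRE loss for these products, and $F=\lim_\ell\ell^{-1}\log\operatorname{tr}B^\ell$ when $B$ is primitive.

Given a convex set $\mathcal B$, we consider

$$\min_{\beta\in\mathcal B,\ \|\beta\|_0\le T}F(\beta)\qquad\text{and}\qquad\min_{\beta\in\mathcal B}\{F(\beta)+\nu\|\beta\|_1\}.\tag{4}$$

**Remark 2.1:** Multiplication by $B$ takes $O(n)$ operations, so $F$ and its gradient can be evaluated by power iteration. The second problem in (4) is convex.

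Near the threshold, a small noisy part of the layout can dominate (3). Algorithm 1 downweights such parts. It is stated for $p=1$, with covariate $x_e$, on the following layout.

The *random layout* has $N$ rows, $N$ columns and $d$ periods. In each period, rows are matched to columns by an independent uniform permutation, so $n=Nd$. Let $E_1$ contain the observations from the first $\lfloor d/2\rfloor$ periods and $E_2$ the others.

View any layout as a bipartite multigraph whose edges are the observations. Put $\varphi^*_i=\alpha_i$ for rows and $\varphi^*_j=-\gamma_j$ for columns. For a directed edge $s=(i\to j)$ on observation $e$, let

$$(Y_s,x_s,\xi_s)=\pm(\log y_e,\ x_e,\ \log\varepsilon_e),$$

with the plus sign when $i$ is a row. Write $r_s(\varphi)=Y_s-\varphi_i+\varphi_j$. Then $r_s(\varphi^*)=x_s\beta^*+\xi_s$.

For disjoint vertex sets $U,V$, let $[U,V]$ be the edges of $E_1$ directed from $U$ to $V$. Call the pair *testable* if $|V^c|\ge N/d^3$ and $|[U,V]|\ge d^{1-\eta/2}|V^c|$.

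**Algorithm 1** Reweighted path LPRE estimator

*Input:* the data, $M$, $\eta\in(0,1)$ and an integer $\ell$.

1. Choose any $\hat\varphi$ such that, for all testable pairs,
$$\Big|\log\sum_{s\in[U,V]}e^{r_s(\hat\varphi)}-\log\sum_{s\in[U,V]}e^{-r_s(\hat\varphi)}\Big|\le4.\tag{5}$$
Take $\hat\varphi=0$ if there is none.
2. Let $s$ enter a vertex $j$ and let $s'$ leave it, on different edges of $E_2$. Summing over the remaining edges $s''$ of $E_2$ at $j$, put
$$\varpi(s,s')=\Big[d+\min\Big\{de^M,\sum_{s''}\cosh r_{s''}(\hat\varphi)\Big\}\Big]^{-1}.$$
3. Summing over non-backtracking paths in $E_2$, put
$$Q_\ell(\beta)=\min_\varphi\frac1n\sum_{(s_0,\dots,s_\ell)}\ \prod_{k=1}^\ell\varpi(s_{k-1},s_k)\exp\{r_{s_k}(\varphi)-x_{s_k}\beta\}.$$
The minimum is over all $\varphi$ with $|r_s(\varphi)|\le M+1$ on $E_2$.

*Output:* a minimizer of $Q_\ell$ over the multiples of $1/\ell$ in $[-1,1]$.

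**Remark 2.2:** Algorithm 1 serves to locate the threshold. We do not claim that its first step is computationally efficient.

## 3. Theoretical properties

Let $P_r$, $P_c$ and $J$ be the orthogonal projections onto the row-constant, column-constant and constant vectors in $\mathbb R^n$. Then $\lambda=\|P_rP_c-J\|_2$ is the canonical correlation between the two factors. Define the trimmed within variance

$$V_\omega(h)=\min_{|I|\ge(1-\omega)n}\ \min_{a,b}\ \frac1n\sum_{e\in I}(h_e-a_{i(e)}-b_{j(e)})^2 .$$

For the estimators (4) we use the following conditions. Here $M\ge1$, $\omega\in(0,1)$, $\kappa>0$, and $C_0$ is a large absolute constant.

(C1) $\lambda+1/d\le\omega e^{-C_0M}$.

(C2) Start the chain $G_0=\begin{pmatrix}0&A_r\\A_c&0\end{pmatrix}$ uniformly on $\{1,\dots,n\}\times\{+,-\}$. Its expected number of returns to the initial observation within $\log n$ steps is at most $n^{-3/5}$.

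(C3) The entries of $\mathbb X$ lie in $[-1,1]$, and $V_\omega(\mathbb X\Delta)\ge\kappa\|\Delta\|_2^2$ whenever $\|\Delta\|_1\le4\sqrt T\|\Delta\|_2$.

**Remark 3.1:** Condition (C1) does not involve $n$ and allows unbalanced layouts. Condition (C2) limits short returns. Condition (C3) is a restricted eigenvalue condition after the effects have been removed.

**Lemma 3.1:** *The function $\Phi$ is convex, and $\Phi(z^+,z^-)=\Phi(z^-,z^+)$. Moreover, $\Phi(z^++h,z^--h)=\Phi(z)$ whenever $h_e=a_{i(e)}+b_{j(e)}$. In particular, $F$ is convex and does not depend on $\alpha,\gamma$.*

**Theorem 3.2:** *Assume (1), (2), (C1)–(C3) and $q\le T$. There are constants $c_1,C_1,C_2>0$, depending only on $M$, with the following property. Let $1\le t\le\sqrt n$ and $\nu\ge C_1\sqrt{t/n}$. Suppose that either*

*(a) $\beta^*\in\mathcal B=\{\beta:\|\mathbb X\beta\|_\infty\le M/2\}$, or*

*(b) $\mathcal B=\mathbb R^p$ and $T\nu\le c_1\kappa$.*

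*Then, with probability at least $1-2pe^{-t}$, every feasible $\hat\beta$ in either problem (4) whose objective does not exceed that of $\beta^*$ satisfies*

$$\|\hat\beta-\beta^*\|_2\le C_2\sqrt T\,\nu/\kappa .$$

*The same holds if (2) is replaced by $E\varepsilon_e=1$ and $|\log y_e|\le M/2$, and (3) by $F(\beta)=\Phi(\log y-\mathbb X\beta/2,\ \mathbb X\beta/2)$.*

Taking $T=q$ and $t=2\log(2p)$ gives the rate $\sqrt{q\log(2p)/n}$.

For the remaining results let $p=1$ and $|x_e|\le1$. For a given design, define

$$\mathcal R_M(\delta)=\inf_{\hat\beta}\ \sup\ P(|\hat\beta-\beta^*|\ge\delta).$$

The supremum is over $|\beta^*|\le1$, all effects, and all independent errors satisfying (2).

**Theorem 3.3:** *For each $\eta\in(0,1)$ there are $C_\eta,\delta_\eta>0$ with the following property. Suppose that every row and column has at most $\bar d$ observations, and that*

$$\varrho:=C_\eta e^{-(1-\eta)M}\le1/(2\bar d).$$

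*Then*

$$\mathcal R_M(\delta_\eta)\ge\tfrac12\exp\Big(-4\sum_{\mathfrak c}\varrho^{|\mathfrak c|}\Big),$$

*where the sum is over all cycles $\mathfrak c$ of the layout, including pairs of parallel edges.*

**Theorem 3.4:** *Consider the random layout, and let the $x_e$ be independent uniform signs, independent of the layout. There is an absolute constant $c_0>0$, and for each $\eta\in(0,1)$ there are $d_0$ and $\delta_0>0$, such that the following hold for fixed $d\ge d_0$ as $N\to\infty$.*

*(i) If $1\le M\le c_0\log d$, then (C1)–(C3) hold with probability tending to one. The minimizer of $F$ is therefore root-$n$ consistent, uniformly over the model.*

*(ii) If $M\le(1-\eta)\log d$, then $\mathcal R_M(\delta)\to0$ in probability for every $\delta>0$. This is achieved by Algorithm 1 with $\ell\to\infty$ slowly enough.*

*(iii) If $M\ge(1+\eta)\log d$, then $\mathcal R_M(\delta_0)\ge\frac12e^{-4Z}$, where $Z\ge0$ depends only on the layout and $EZ\le1/6$.*

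**Remark 3.2:** The threshold is reached when the largest possible error factor $e^M$ is about the number of observations per unit. In (iii), adding more units does not help, although the errors are bounded and exact moment conditions hold on every cycle.

## 4. Conclusion

The relative error model can accommodate a number of unknown scale factors proportional to the sample size, up to a sharp noise threshold. Well below that threshold, a convex loss attains the usual sparse rate. We have not determined the minimax rate for $c_0\log d<M<\log d$ or the limiting distribution of the spectral estimator. Unbounded errors and layouts with three or more factors also remain open.

## References

Abowd, J. M., Kramarz, F., & Margolis, D. N. (1999). High wage workers and high wage firms. *Econometrica*, *67*, 251–333.

Bonhomme, S., & Dano, K. (2023). Functional differencing in networks. arXiv:2307.11484.

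Bordenave, C., & Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, *190*, 811–875.

Chen, K., Lin, Y., Wang, Z., & Ying, Z. (2016). Least product relative error estimation. *Journal of Multivariate Analysis*, *144*, 91–98.

Chen, Y., & Eldan, R. (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. *Proceedings of FOCS 2022*.

Chen, Y., Ming, H., & Yang, H. (2024). Efficient variable selection for high-dimensional multiplicative models: A novel LPRE-based approach. *Statistical Papers*, *65*, 3713–3737.

Dano, K., Honoré, B. E., & Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Fernández-Val, I., & Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics*, *192*, 291–312.

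Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, *3*, 100–118.

Goldschmidt, C., & Przykucki, M. (2019). Parking on a random tree. *Combinatorics, Probability and Computing*, *28*, 23–45.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica*, *85*, 1033–1063.

Hairer, M., & Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* (pp. 109–117). Birkhäuser.

Hao, M., Lin, Y., & Zhao, X. (2016). A relative error-based approach for variable selection. *Computational Statistics and Data Analysis*, *103*, 250–262.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, *56*, 13–20.

Jochmans, K. (2017). Two-way models for gravity. *Review of Economics and Statistics*, *99*, 478–485.

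Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Kesten, H., & Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, *37*, 1463–1481.

Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quarterly Journal of Mathematics*, *12*, 283–284.

Krzakala, F., Moore, C., Mossel, E., Neeman, J., Sly, A., Zdeborová, L., & Zhang, P. (2013). Spectral redemption in clustering sparse networks. *Proceedings of the National Academy of Sciences*, *110*, 20935–20940.

Ming, H., Yang, H., & Xia, X. (2025). $L_0$-regularized high-dimensional sparse multiplicative models. *Statistical Theory and Related Fields*. doi:10.1080/24754269.2025.2460148.

Negahban, S., Ravikumar, P., Wainwright, M. J., & Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, *27*, 538–557.

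Neyman, J., & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, *16*, 1–32.

Resende, L., Lecué, G., Wilner, L., & Choné, P. (2025). Statistical inference in large multi-way networks. arXiv:2512.02203.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, *18*(82), 1–9.

Santos Silva, J. M. C., & Tenreyro, S. (2006). The log of gravity. *Review of Economics and Statistics*, *88*, 641–658.

Stephan, L., & Massoulié, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Mathematical Statistics and Learning*, *5*, 201–271.

Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory*, *13*, 667–678.

## Appendix

For vectors indexed by edges or directed edges, $|h|_r$ and $\langle g,h\rangle$ denote the $L^r$ norm and the bilinear pairing under the uniform probability measure. Inequalities between matrices are entrywise.

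### A.1 Proof of Lemma 3.1

**Proof:** The entries of $B(z)$ are log-convex or zero, so its spectral radius is log-convex (Kingman, 1961). Transposing $B$ and permuting its factors cyclically exchanges $z^+$ and $z^-$. Finally, $\operatorname{diag}(e^{a_{i(e)}})$ commutes with $A_r$, and $D=\operatorname{diag}(e^{b_{j(e)}})$ commutes with $A_c$. Hence $B(z^++h,z^--h)=DB(z)D^{-1}$. ■

Three lemmas prepare for the theorems. Until the end of A.2, constants depend only on $M$. Put $B_0=A_rA_c$, $K=e^{8M}$ and $\lambda'=\lambda+4/d$. Since $\|A_r-P_r\|_2$ and $\|A_c-P_c\|_2$ are at most $1/(d-1)$, we have $\|B_0-J\|_2\le\lambda'$. In particular, $B_0$ is primitive when $\lambda'<1$.

**Lemma A.1:** *Assume (C1) and $\|z\|_\infty\le2M$. Let $P=B(z)/\rho(B(z))$, and let $u,v$ be its right and left Perron vectors with mean one.*

*(a) $|u|_8,|v|_8\le2K$, and each vector is at least $1/(2K)$ outside at most $\lambda'n$ coordinates.*

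*(b) $|P^kh|_8\le C|h|_8$ for all $k$ and $h$.*

*(c) There are constants $r_0>0$ and $\theta<1$ such that $\Phi$ extends holomorphically to the complex polydisc of radius $r_0$ about $z$. On this polydisc,*

$$\sum_{e,\pm}|\partial\Phi/\partial z_e^\pm|^4\le Cn^{-3},\qquad|e^{-\ell\Phi}\operatorname{tr}B^\ell-1|\le n\theta^\ell .$$

**Proof:** We use a two-norm contraction in the style of Hairer and Mattingly (2011). Let $\mathcal E=B_0-J$. Interpolation between $L^2$ and $L^\infty$ shows that $\mathcal E$ and $\mathcal E^\top$ have $L^8$ norm at most $\tau=2\lambda'^{1/4}$. By (C1), $\tau\le1/(56K^4)$.

Since $K^{-1}B_0\le P\le KB_0$,

$$K^{-1}(1+\mathcal Eu)\le u\le K(1+\mathcal Eu),$$

and the same holds for $v$ with $\mathcal E^\top$. Thus $|u|_8\le K(1+\tau|u|_8)$, which gives $|u|_8\le2K$. The fraction of coordinates with $|\mathcal Eu|>1/2$ is at most $(4K\tau)^8\le\lambda'$. This proves (a).

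Write $|h|_v=\langle v,|h|\rangle$. The bounds on $v$ give

$$K^{-1}|h|_v-2K\tau|h|_8\le|h|_1\le K|h|_v+2K\tau|h|_8.\tag{A1}$$

In particular, $\langle u,v\rangle\ge1/(2K)$.

Let $\langle v,h\rangle=0$, so that the positive and negative parts satisfy $|h_\pm|_v=|h|_v/2$. We have

$$|Ph|_v=|h|_v-2\langle v,\min(Ph_+,Ph_-)\rangle,\qquad Ph_\pm\ge K^{-1}(|h_\pm|_1-|\mathcal Eh_\pm|).$$

Together with (A1) and $|Ph|\le KB_0|h|$, these yield

$$|Ph|_v\le(1-K^{-2})|h|_v+12\tau|h|_8,\qquad|Ph|_8\le K^2|h|_v+3K^2\tau|h|_8.$$

Hence $P$ contracts the norm $|h|_v+|h|_8/(2K^4)$ on this subspace by the factor $\theta_0=1-1/(2K^2)$. Therefore $P^k$ is within $C\theta_0^k$, in $L^8$ operator norm, of the bounded projection $h\mapsto u\langle v,h\rangle/\langle u,v\rangle$. The same holds for the transposes. This proves (b).

It also bounds the resolvents of $P$ and $P^\top$ outside two disjoint discs: the disc of radius $(1+\theta_0)/2$ about $0$, and a small disc about $1$. A complex change of $z$ of size $r_0$ changes $B$ and $B^\top$ by at most $Cr_0$ in operator norm. For small $r_0$, the Neumann series and the Riesz projection (Kato, 1966) give one simple holomorphic eigenvalue in the small disc and all the others in the large disc. The corresponding eigenvectors are within $Cr_0$ of $u,v$ in $L^8$. This proves the trace bound.

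With these eigenvectors,

$$\frac{\partial\Phi}{\partial z_e^+}=\frac{u_ev_e}{n\langle u,v\rangle},\qquad\frac{\partial\Phi}{\partial z_e^-}=\frac{(A_r\operatorname{diag}(e^{z^+})v)_e\,e^{z_e^-}(A_cu)_e}{ne^{\Phi}\langle u,v\rangle}.$$

Hölder's inequality completes (c). ■

**Lemma A.2:** *Let*

$$\mathsf B_t(e,g)=\sum_f\mathsf K(e,f,g)\exp\{t(h_f+h'_e+h''_g)\}$$

*be primitive, with $\mathsf K(e,f,g)\ge c\,\rho(\mathsf B_0)A_r(e,f)A_c(f,g)$. Suppose that the Perron vectors of $\mathsf B_0$ satisfy $\langle u,v\rangle\le1/c$, and that each is at least $c$ outside at most $\omega n/8$ coordinates. If $d\ge8/\omega$, then*

$$\frac{d^2}{dt^2}\log\rho(\mathsf B_t)\Big|_{t=0}\ge\tfrac12c^4V_\omega(h).$$

**Proof:** Let $u_t$ be a smooth choice of right Perron vector. For each $e$, the numbers

$$\mathsf K(e,f,g)\,e^{t(h_f+h'_e+h''_g)}\frac{u_t(g)}{\rho(\mathsf B_t)u_t(e)}$$

sum to one over $(f,g)$. Differentiate this identity twice, and average over the stationary law, which is proportional to $u_ev_e$. The second derivatives of $\log u_t$ cancel. For some vectors $\chi',\chi''$ we obtain

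$$(\log\rho)''(0)=\sum_{e,f,g}\frac{v_e\mathsf K(e,f,g)u_g}{n\rho\langle u,v\rangle}(h_f+\chi'_e+\chi''_g)^2.\tag{A2}$$

Choose one representative observation in each row and each column, uniformly and independently. Let $I$ contain those $f$ whose row representative $e$ and column representative $g$ both differ from $f$ and satisfy $v_e,u_g\ge c$. Then $E|I^c|\le2n/d+\omega n/4\le\omega n/2$. So $|I|\ge(1-\omega)n$ with probability at least $1/2$.

On that event, $\sum_{f\in I}(h_f+\chi'_e+\chi''_g)^2\ge nV_\omega(h)$. A given pair $e,g\ne f$ represents $f$ with probability at most $A_r(e,f)A_c(f,g)$. Hence the expectation of this sum is at most $nc^{-4}$ times (A2). ■

**Lemma A.3:** *Assume (C1) and (C2). Let $W_e=(W_e^+,W_e^-)$ be independent pairs in $[e^{-2M},e^{2M}]^2$ with $EW_e^+=EW_e^-$. For $\|x\|_\infty\le1$, put*

$$S(w)=\frac{d}{db}\Phi(\log w^+-bx,\ \log w^-+bx)\Big|_{b=0}.$$

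*Then $P(|S(W)|>C\sqrt{t/n})\le2e^{-t}$ for $1\le t\le\sqrt n$.*

**Proof:** Write $\nabla_e$ for differentiation in $w_e=(w_e^+,w_e^-)$. All bounds below are over the stated box. Lemma A.1(c) and Cauchy's formula in the direction $(-x,x)$ give

$$\sup_w\sum_e\|\nabla_eS(w)\|^4\le Cn^{-3}.\tag{A3}$$

We first show that $S$ is almost affine in each pair:

$$\sum_e\sup_w\|\nabla_e^2S(w)\|\le Cn^{-1/2}.\tag{A4}$$

Take $\ell=\lceil C\log n\rceil\ge\log n$ with $n\theta^\ell\le n^{-3}$. By Lemma A.1(c) and Cauchy's formula, replacing $\Phi$ by $\ell^{-1}\log\operatorname{tr}B^\ell$ changes each term of (A4) by $O(n^{-3})$.

The terms of $\operatorname{tr}B^\ell$ define a probability measure on closed walks of length $2\ell$. Denote its expectation by $\mathsf E$. Let $N_e^\pm$ be the exponent of $w_e^\pm$ in a walk, and put $N_e=N_e^++N_e^-$. Then

$$w_e^\sigma w_e^{\sigma'}\frac{\partial^2\log\operatorname{tr}B^\ell}{\partial w_e^\sigma\,\partial w_e^{\sigma'}}=\mathsf E\big[N_e^\sigma(N_e^{\sigma'}-\mathbb I\{\sigma=\sigma'\})\big]-\mathsf EN_e^\sigma\,\mathsf EN_e^{\sigma'}.$$

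Differentiating an expectation in $b$ gives a covariance with a variable bounded by $2\ell$. Consequently,

$$\|\nabla_e^2S\|\le C\{\mathsf EN_e(N_e-1)+(\mathsf EN_e)^2+n^{-3}\}.\tag{A5}$$

Let $k_0=\lceil\log n/\log(1/\lambda')\rceil$ and $\Gamma=K^{k_0}$. For large $C_0$, condition (C1) gives $\Gamma\le Kn^{1/40}$ and $2k_0+2\le\log n$.

For $k\ge k_0$, the entries of $B_0^k$ are at most $2/n$, and we claim that those of $P^k$ are at most $C\Gamma^2/n$. For $k\le2k_0$ this follows from $P\le KB_0$. For larger $k$, write $P^k=P^{k_0}P^{k-2k_0}P^{k_0}$ and use Lemma A.1(b).

Now consider the one-step matrix

$$G=\rho(B)^{-1/2}\begin{pmatrix}0&\operatorname{diag}(w^+)A_r\\\operatorname{diag}(w^-)A_c&0\end{pmatrix}.$$

For $k\ge2k_0+2$ the entries of $G^k$ are at most $C\Gamma^2/n$. For smaller $k$ we have $G^k\le C\Gamma G_0^k$. Also, $\operatorname{tr}G^{2\ell}\ge1$. Put

$$m_e=\sum_{1\le k\le\log n}\ \sum_{\sigma,\sigma'}G_0^k\big((e,\sigma),(e,\sigma')\big).$$

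Two visits to $e$ cut a closed walk into two arcs, one of which has length at least $\ell$. Hence

$$\mathsf EN_e\le\frac{C\ell\Gamma^2}n,\qquad\mathsf EN_e(N_e-1)\le\frac{C\ell\Gamma^2}n\Big(\Gamma m_e+\frac{\ell\Gamma^2}n\Big).$$

By (C2), $\sum_em_e\le2n^{2/5}$. Summing (A5) gives at most $C\ell\Gamma^3n^{-3/5}+C\ell^2\Gamma^4/n$, which proves (A4).

Next, reveal the observations in an independent uniformly random order $e_1,\dots,e_n$. Let $W^{(k)}$ equal $W$ on the first $k$ of them and $EW$ elsewhere. The symmetry in Lemma 3.1 gives $S(W^{(0)})=0$. By Taylor's theorem and (A4),

$$S(W)=\sum_{k=1}^n\nabla_{e_k}S(W^{(k-1)})^\top\big(W_{e_k}-(EW)_{e_k}\big)+O(n^{-1/2}).$$

The summands are martingale differences, bounded by $Cn^{-3/4}$ because of (A3). Given the past, $e_k$ is uniform among $n-k+1$ observations. By (A3) and Cauchy–Schwarz, the conditional variance is at most $C(n-k+1)^{-1/2}n^{-3/2}$. These variances sum to at most $C/n$.

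For a martingale with increments bounded by $b$ and predictable variation at most $\sigma^2$, Freedman's (1975) inequality gives the bound $\sqrt{2\sigma^2t}+bt$ with probability at least $1-2e^{-t}$. The lemma follows. ■

### A.2 Proof of Theorem 3.2

**Proof:** By Lemma 3.1,

$$F(\beta^*+\Delta)=\Phi(\log\varepsilon-\mathbb X\Delta,\ \mathbb X\Delta-\log\varepsilon).$$

Apply Lemma A.3 to $W_e=(\varepsilon_e,\varepsilon_e^{-1})$ and each column of $\mathbb X$. With probability at least $1-2pe^{-t}$, we have $\|\nabla F(\beta^*)\|_\infty\le\nu/2$.

On this event we use the standard cone argument (Negahban et al., 2012). Put $\Delta=\hat\beta-\beta^*$. In the first problem, $\Delta$ is $2T$-sparse. In the second, convexity gives $\|\Delta_{A^c}\|_1\le3\|\Delta_A\|_1$, where $A$ is the support of $\beta^*$. In both cases $\|\Delta\|_1\le4\sqrt T\|\Delta\|_2$.

Let $\Delta'=\Delta\min\{1,M/\|\mathbb X\Delta\|_\infty\}$. Lemmas A.1(a) and A.2 apply along the segment from $\beta^*$ to $\beta^*+\Delta'$. With convexity and (C3), they give

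$$\nu\|\Delta'\|_1\ge F(\beta^*+\Delta')-F(\beta^*)\ge-\tfrac12\nu\|\Delta'\|_1+c\kappa\|\Delta'\|_2^2.$$

Thus $\|\Delta'\|_2\le C\sqrt T\nu/\kappa$. In case (a), $\Delta'=\Delta$. In case (b), $\|\mathbb X\Delta'\|_\infty\le4CT\nu/\kappa<M$ for small $c_1$, so again $\Delta'=\Delta$.

For the last assertion, let $\mu_e=Ey_e$ and $W_e=(y_e\mu_e^{-1/2},\mu_e^{1/2})$. The two components have equal means. Lemma 3.1 gives

$$F(\beta^*+\Delta)=\Phi(\log W^+-\mathbb X\Delta/2,\ \log W^-+\mathbb X\Delta/2),$$

and the same proof applies. ■

### A.3 Proof of Theorem 3.3

**Proof:** We decompose a model law with slope zero into product laws, aiming to give each of them slope $\delta$. The decomposition is a measure-valued martingale, as in the localization schemes of Chen and Eldan (2022). Its termination is governed by a recursion resembling parking on trees (Goldschmidt & Przykucki, 2019).

Put $k=1+\lceil4/\eta\rceil$, $\delta=1/(2k)$, $A_0=4\cdot9^k$ and $L=M-1$. Taking $C_\eta$ large ensures that $L\ge2$.

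*Step 1: Splitting one law.* Let $\Lambda(A,t)$ put mass $A\sinh(L\pm t)/\sinh2L$ at $\pm L$. Its total mass is $A\cosh t/\cosh L$. Let $\mu(A,t)$ be the unit mass at zero plus $\Lambda(A,t)-\Lambda(1,0)$. It is non-negative for $A\ge4$ and $|t|\le1$.

Both measures integrate $e^{\pm Y}$ to $Ae^{\pm t}$. So if $\log y_e$ has either law after normalization, then $\varepsilon_e=y_ee^{-t}$ satisfies (2). Call $t$ the *location* of the law. With $A'=A/(2\cosh h)$, we have

$$\mu(A,t)=\mu(A',t+h)+\Lambda(A',t-h).\tag{A6}$$

An *attempt* to move the location by $h$ selects one term of (A6) with probability proportional to its mass. It *succeeds* if the first term is selected and *fails* otherwise.

Every edge starts from $\mu(A_0,0)$ and will undergo at most $2k$ attempts, each with $|h|\le\delta$. Thus $A\ge4$ and $|t|\le1$ throughout, and each failure probability is at most $2A_0e^{-L}$.

Give each edge $2k$ independent uniform variables. Its $l$th attempt fails when the $l$th variable is below the current failure probability. Call the edge *marked* if any of its variables is below $2A_0e^{-L}$. The marks are independent and have probability $\zeta\le4kA_0e^{-L}$. Unmarked edges never fail.

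*Step 2: The process.* Orient locations as we oriented $Y_s$, and start from $\varphi=0$. For $s=(i\to j)$, define the discrepancy

$$\varphi_i-\varphi_j+\delta x_s-t_s.$$

We represent it as the total weight of the tokens on $s$ minus the total weight on the reverse of $s$. Initially each edge has one token of weight $\delta|x_e|$, in the appropriate direction. While tokens remain, select one by a fixed rule. Suppose that it has weight $h$ and lies on $s=(i\to j)$.

- If the edge has not failed and fewer than $k$ attempts have been made in direction $s$, attempt to increase $t_s$ by $h$. Remove the token on success and duplicate it on failure.
- Otherwise, *pass* the token. Increase $\varphi_j$ by $h$, remove the token, and put a copy on every other edge at $j$, directed away from $j$.

Both operations preserve the representation of the discrepancies. By (A6), the product of the normalized edge laws is a martingale. If no token remains, this product is a model law with slope $\delta$.

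*Step 3: Termination.* Call an edge set $S$ *bad* if it is connected, contains a cycle, and has at most $\eta|S|$ unmarked edges. Suppose that there is no bad set.

Give an edge value $2$ if it is marked and $-(k-1)$ otherwise, and add values over sets. Let $\Pi(s)$ count the passes on $s$ so far. Just after any pass on $s$,

$$\Pi(s)\le\operatorname{val}(s)+\sum_{s'}\Pi(s'),\tag{A7}$$

where $s'$ ranges over the other edges directed into the tail of $s$. Indeed, $s$ starts with at most one token. It gains at most one duplicate if marked, and it absorbs $k$ tokens before any pass if unmarked.

We claim that whenever $\Pi(s)>0$, there is a subtree containing $s$, with the head of $s$ as a leaf, whose value is at least $\Pi(s)$. We use induction over the passes. At a pass on $s=(i\to j)$, take the trees of the edges $s'$ with $\Pi(s')>0$. Each has positive value and has $i$ as a leaf.

If two of these trees share a vertex other than $i$, their union $S$ contains a cycle. A set of positive value has at most a fraction $2/(k-1)$ of unmarked edges. So $S$ has at most $4|S|/(k-1)\le\eta|S|$ unmarked edges and is bad.

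The trees therefore meet only at $i$. By (A7), their union with $s$ has value at least $\Pi(s)>0$. If one of the trees contained $j$, this union would contain a cycle and be bad. Hence the union is the required tree.

It follows that $\Pi(s)\le2n$ for all $s$. The process therefore stops within a deterministic number of steps.

*Step 4: The probability of termination.* Fix a cycle $\mathfrak c$. A connected superset with $m$ edges, $l$ of them outside $\mathfrak c$, is determined by $l$ positive answers in an exploration of at most $\bar dm$ edges. So there are at most $\binom{\bar dm}{l}\le\bar d^{\,l}e^m$ such sets.

For large $C_\eta$, each is bad with probability at most $2^m\zeta^{(1-\eta)m}\le(\varrho/e)^m$. These probabilities sum to at most $2Z$, where $Z=\sum_{\mathfrak c}\varrho^{|\mathfrak c|}$. Decreasing events of independent marks are positively correlated (Harris, 1960). Since $1-b\ge e^{-2b}$ on $[0,1/2]$, there is no bad set with probability at least $e^{-4Z}$.

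Let $P_0$ be the initial product law, which has slope zero. Stopping the martingale at the deterministic time of Step 3 gives $P_0\ge e^{-4Z}P_\delta$, where $P_\delta$ is a mixture of model laws with slope $\delta$. If an estimator has maximal error probability $r$ at distance $\delta_\eta=\delta/2$, then

$$r\ge P_0(\hat\beta\ge\delta/2)\ge e^{-4Z}(1-r).$$

Hence $r\ge e^{-4Z}/2$. ■

### A.4 Proof of Theorem 3.4

**Proof:** Throughout, $d$ is fixed and sufficiently large in terms of $\eta$.

*Step 1: The design, and parts (i) and (iii).* A sum of $m$ independent uniform permutation matrices has norm at most $2\sqrt{m-1}+o_P(1)$ on the vectors orthogonal to the constants (Bordenave & Collins, 2019). So, with probability tending to one, $\lambda\le4/\sqrt d$ for the whole layout and for each of $E_1,E_2$.

Expose the matchings along the walk in (C2). The walk revisits a vertex within $\log n$ steps with probability $O(\log^2n/n)$. Markov's inequality then gives (C2) with probability tending to one.

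For (C3), fix $I$ with $|I|\ge0.9n$. The residual sum of squares in $V_\omega(x)$ is $x^\top\mathsf Px$ for a projection $\mathsf P$ of rank at least $0.9n-2N\ge0.8n$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), it is below $n/2$ with probability at most $2e^{-cn}$. A union bound gives (C3) with $\kappa=1/2$ and a small absolute $\omega$. The same holds for $E_2$. Condition (C1) holds if $c_0$ is small, which proves (i).

Write $(N)_l$ for the falling factorial. There are at most $(N)_l^2d^{2l}/(2l)$ possible period-labelled cycles of length $2l$. One that uses period $b$ exactly $m_b\le l$ times is present with probability at most $1/\prod_b(N)_{m_b}\le1/(N)_l^2$. Thus the expected number of cycles of length $2l$ is at most $d^{2l}/(2l)$.

Apply Theorem 3.3 with $\eta/3$ in place of $\eta$. Under (iii), $\varrho\le1/(2d)$, so $EZ\le\sum_l4^{-l}/(2l)<1/6$. This proves (iii).

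For $m\le N/d^3$, the probability that some $m$ vertices span at least $2m$ edges is at most

$$\binom{2N}{m}\binom{\lfloor dm^2/4\rfloor}{2m}(2/N)^{2m}\le(3d^2m/N)^m.$$

These bounds sum to $o(1)$. So, with probability tending to one,

$$\text{every set of }m\le N/d^3\text{ vertices spans fewer than }2m\text{ edges}.\tag{A8}$$

For (ii), it suffices to treat deterministic designs that satisfy the spectral bounds, (C3) on $E_2$ and (A8), and that have $o(N)$ cycles of each fixed length. All bounds below are uniform over the model. Put $a_e=E\varepsilon_e$. Then $Ee^{\pm\xi_s}=a_e$ and $1\le a_e\le e^M\le d^{1-\eta}$.

*Step 2: The pilot.* There are at most $(4ed^3)^m$ testable pairs with $|V^c|=m$. For each pair, Chernoff's bound puts both sums $\sum_{[U,V]}e^{\pm\xi_s}$ between $1/2$ and $3/2$ times their common mean, except with probability $4\exp(-cd^{\eta/2}m)$. Since $|x_s\beta^*|\le1$, the vector $\varphi^*$ satisfies (5) with probability tending to one.

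On this event put $b=\hat\varphi-\varphi^*$. No testable pair can have $\min_Ub-\max_Vb\ge5$, because the differences in (5) for $\hat\varphi$ and $\varphi^*$ would then be at least $10$ apart. The same applies to $-b$.

Let $d_1=\lfloor d/2\rfloor$. By the definition of $\lambda$, the number of edges of $E_1$ between a row set $U$ and a column set $V$ is within $\lambda d_1\sqrt{|U||V|}$ of $d_1|U||V|/N$. Hence a set containing at least half of the rows and a set containing at least half of the columns form a testable pair. The row and column medians of $b$ therefore differ by less than $5$. Shift $\hat\varphi$ by a constant so that the larger median is zero.

For $t\ge0$, the set $U_t=\{b>t\}$ contains at most half of each side. Suppose that $|U_t|\ge N/d^3$ and $|U_{t+5}|\ge12d^{-\eta/2}|U_t|$. The same edge count gives

$$|[U_{t+5},U_t^c]|\ge d_1|U_{t+5}|/4\ge d^{1-\eta/2}|U_t|.$$

This pair would be testable, which is impossible. So $|U_t|$ shrinks by the factor $12d^{-\eta/2}$ every five units until it is below $N/d^3$. Treating $-b$ in the same way, we obtain

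$$|b_j|\le C(\eta)\quad\text{outside at most }2N/d^3\text{ exceptional vertices}.\tag{A9}$$

From now on we condition on the data in $E_1$ and work in $E_2$.

*Step 3: The mean matrix.* Let $D_j=\sum_{e\ni j}a_e$, so that $d/2\le D_j\le de^M$. For $|\Delta|\le2$ and consecutive non-backtracking edges, put

$$H_\Delta(s,s')=E\varpi(s,s')\cdot a_{s'}e^{-x_{s'}\Delta}.$$

All other entries are zero. Write $\rho_\Delta=\rho(H_\Delta)$. The weight $\varpi$ is invariant under reversal of the path. Hence $H_\Delta^\top$ is similar to $H_{-\Delta}$, through edge reversal and a diagonal matrix with entries in $[e^{-2},e^{M+2}]$. In particular, $\rho_\Delta=\rho_{-\Delta}$.

For any constant $h$, the variable $\cosh(\xi_s+h)/\cosh h$ has mean $a_s$ and lies in $[0,e^M]$. By Chernoff's bound, the sum defining $\varpi$ at $j$ is at least $D_j/4$, except with probability $\exp(-cd^\eta)$. Since always $\varpi\le1/d$, we get

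$$E\varpi\le C/D_j,\qquad E\varpi^2\le C/D_j^2,\tag{A10}$$

with absolute $C$. If neither $j$ nor any neighbour of $j$ is exceptional, Jensen's inequality and (A9) also give $E\varpi\ge c(\eta)/D_j$.

Delete the exceptional vertices and their neighbours. This removes edges of total $a$-weight at most $2N$. Then repeatedly delete any vertex $j$ whose remaining edges have weight below $D_j/4$. This removes at most half of the total weight, and the total weight is at least $Nd/2$. So a non-empty subgraph remains. The restriction of $H_\Delta$ to it has all row sums at least $c(\eta)$, after decreasing that constant. Therefore

$$\rho_\Delta\ge c(\eta)>0,\quad\text{independently of }d.\tag{A11}$$

*Step 4: No small set dominates.* In the rest of the proof, $c_d$ and $C_d$ may depend on $d$ and $\eta$, but not on $N$ or $\ell$. Let $P=H_\Delta/\rho_\Delta$. We claim that for some $k=k(d,\eta)$,

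$$|P^kh|_2\le\tfrac12|h|_2+C_d|h|_1\qquad\text{for all }h\ge0.\tag{A12}$$

Let $|U|\le N/d^3$. By (A8), repeatedly removing a vertex of least degree orients the edges inside $U$ with out-degrees at most $3$. For a vector $g$ on $U$, Cauchy–Schwarz then gives

$$\sum_{e=(i\to j)}\frac{a_e|g_ig_j|}{\sqrt{D_iD_j}}\le\Big(\sum_e\frac{a_eg_i^2}{D_i}\Big)^{1/2}\Big(\sum_e\frac{a_eg_j^2}{D_j}\Big)^{1/2}\le\sqrt{6d^{-\eta}}\sum_ig_i^2.$$

So the vertex walk with transition probabilities $a_e/D_j$, killed outside $U$, has norm at most $5d^{-\eta/2}$ in the $D$-weighted $L^2$ space. By (A10), each step of $H_\Delta$ is dominated by an absolute constant times a step of this walk.

Suppose that the $k$-neighbourhood of the support of $h$ has at most $N/d^3$ vertices. Then (A11) gives, for large $d$,

$$|P^kh|_2\le C_d\{Cd^{-\eta/2}/c(\eta)\}^k|h|_2\le C_d2^{-k}|h|_2.$$

Choose $k$ so that the last factor is at most $1/2$. For general $h$, split it at a large multiple of $|h|_1$. The upper part has sufficiently small support by Markov's inequality, and the lower part is bounded. This proves (A12).

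Let $u,v$ be the Perron vectors of $P$ with mean one. By (A12) and the similarity in Step 3, $|u|_2,|v|_2\le C_d$.

We also have $c_dG_0\le P\le C_dG_0$, where $G_0$ is the chain of (C2) on $E_2$. So $u$ has mean at least $c_d$ on each of the two edge directions, and $u\ge c_d^{2m}G_0^{2m}u$ for every $m$. The vector $G_0^{2m}u$ converges to these two means geometrically in $L^2$, uniformly in $N$. Hence, for every $\omega'>0$,

$$u\text{ and }v\text{ are at least }c(d,\eta,\omega')>0\text{ outside a fraction }\omega'\text{ of the coordinates}.\tag{A13}$$

Put $h_\ell=P^\ell1$. Since $\langle v,h_\ell\rangle=1$, (A13) gives $|h_\ell|_1\le1/c(d,\eta,\omega')+\sqrt{\omega'}|h_\ell|_2$. Substituting this into (A12) with small $\omega'$ shows that $\sup_\ell|h_\ell|_2\le C_d$.

In the other direction, $|h_\ell|_2\ge1/|v|_2$ for every $\ell$. Iterating (A12) gives

$$c_d\le|h_{\ell+mk}|_2\le2^{-m}C_d+C(d,\eta,m)|h_\ell|_1.$$

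Choosing $m$ large, we conclude that

$$c_d\rho_\Delta^\ell\le|H_\Delta^\ell1|_1\le|H_\Delta^\ell1|_2\le C_d\rho_\Delta^\ell.\tag{A14}$$

By (A13), Lemma A.2 applies to the block of $H_\Delta^2$ indexed by the edges directed into rows. It gives $(\log\rho_\Delta)''\ge c_d$ on $[-2,2]$. Since $\rho_\Delta$ is even,

$$\log\rho_\Delta-\log\rho_0\ge c_d\Delta^2.\tag{A15}$$

*Step 5: The empirical criterion.* Fix $\ell$ and $\beta\in[-1,1]$, and put $\Delta=\beta-\beta^*$. Let $Z_s$ be the sum of the products in $Q_\ell(\beta)$, evaluated at $\varphi^*$, over the paths with $s_0=s$. For all but $o(N)$ edges $s$, the $(\ell+2)$-neighbourhood is a tree. The factors along any one path then use disjoint sets of observations, so $EZ_s=(H_\Delta^\ell1)(s)$.

We bound the second moment as for branching processes (Kesten & Stigum, 1966). Group pairs of paths by their last common edge $s_m$. The factors at the splitting step are at most $C_d$ times their means, and the common part and the two remaining parts are independent. Thus

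$$EZ_s^2\le C_d\sum_{m=0}^\ell\big(\tilde H^m(H_\Delta^{\ell-m}1)^2\big)(s),$$

where the square is taken entrywise and, by (A10),

$$\tilde H(s,s')=E\varpi(s,s')^2\cdot Ee^{2(\xi_{s'}-x_{s'}\Delta)}\le Cd^{-\eta}a_{s'}/D_j.$$

Since $\sum_sa_s\tilde H(s,s')\le Cd^{-\eta}a_{s'}$, the column sums of $\tilde H^m$ are at most $C_d(Cd^{-\eta})^m$. For large $d$, (A11) gives $Cd^{-\eta}\le\rho_\Delta^2/2$. By (A14), the average of $EZ_s^2$ is therefore at most $C_d\rho_\Delta^{2\ell}+o(1)$.

For fixed $\ell$, the $Z_s$ are bounded and have a dependency graph of bounded degree. By Chebyshev's inequality, with probability tending to one,

$$c_d\rho_\Delta^\ell\le|Z|_1\le|Z|_2\le C_d\rho_\Delta^\ell.$$

The same argument applied to reversed paths gives these bounds when paths are grouped by $s_\ell$.

The vector $\varphi^*$ is feasible, so $Q_\ell(\beta)\le C_d\rho_\Delta^\ell$. For any feasible $\varphi$, the difference $b=\varphi-\varphi^*$ changes by at most $2M+2$ across each edge. The spectral gap then bounds its variance by $C_d$. So $b$ is within $t$ of its mean outside a fraction $C_d/t^2$ of the vertices.

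By Cauchy–Schwarz and the $L^2$ bounds, for a large $t=t(d,\eta)$ the paths for which the head of $s_0$ or of $s_\ell$ is such a vertex carry at most half of the total weight. Replacing $\varphi^*$ by $\varphi$ multiplies the weight of every other path by at least $e^{-2t}$. Hence, with probability tending to one,

$$|\log Q_\ell(\beta)-\ell\log\rho_\Delta|\le C_d,$$

simultaneously at all points of the finite grid.

The function $\log\rho_\Delta$ is $1$-Lipschitz, and some grid point is within $1/\ell$ of $\beta^*$. By (A15), the output of Algorithm 1 satisfies $(\hat\beta-\beta^*)^2\le C_d/\ell$ with probability tending to one. Letting $\ell\to\infty$ slowly proves (ii). ■
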